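# A short proof of the closed-form tree-reweighted bound on the partition function

Claude

*Autonomous unpublished manuscript*

**Abstract** Dvijotham, Chakrabarti and Chaudhuri identified a balance condition on pairwise Markov random fields under which the tree-reweighted (TRW) bound has a closed form. On a connected graph with positive edge appearance probabilities, this condition makes TRW belief propagation converge from uniform messages in one iteration, and it makes the optimal pseudomarginals and the bound explicit. Their proof relies on the concavity of the TRW objective, a Lagrangian analysis of message passing, and strong duality. We prove the full theorem without these results. After normalization, the objective is the claimed value plus a weighted gain at each edge, minus a cost at each node. An edge never gains more than either endpoint costs, and the edges of a tree can be charged to distinct endpoints. We also give short derivations of the closed-form upper bound for arbitrary pairwise potentials and, with one constant corrected, of the lower bound for binary associative models without node potentials.

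**Keywords** Partition function · Graphical model · Tree-reweighted belief propagation · Associative potential · Relative entropy

## 1 Introduction

Evaluating a likelihood in an undirected graphical model requires its partition function, a sum over exponentially many configurations. On graphs with many cycles, one usually has to settle for bounds on this sum.

The TRW method of Wainwright et al. (2005) obtains an upper bound by averaging over spanning trees. The best such bound is the value of an optimization problem, commonly attacked by the message-passing algorithm TRW-BP. Globerson and Jaakkola (2007) and Meltzer et al. (2009) later gave algorithms with convergence guarantees. Dvijotham, Chakrabarti and Chaudhuri (2008), hereafter DCC, showed that no iteration is needed for a class of potentials that we call *balanced*. Combining this theorem with the piecewise bound of Sutton and McCallum (2005) and a Bethe lower bound of Sudderth et al. (2008), they obtained further closed-form bounds.

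DCC check directly that uniform messages are a fixed point. The substantial step, that this fixed point is a global optimum, is imported from the general theory of TRW.

**Our contributions** In Sect. 3, we prove the main theorem of DCC (their Facts 2 and 3 and equation (8)) under its original hypotheses, for any number of labels and with node potentials allowed. The fixed-point check is theirs. We replace the imported theory by the charging argument of Sect. 3.2, whose only analytic input is that relative entropy is nonnegative. It gives the optimal value, the maximizer and its uniqueness together. Section 3.3 treats the other standard definition of the TRW bound directly, so that duality is not needed to pass between the two.

Sections 4 and 5 are applications and are not part of the main proof. They derive the other closed-form bounds of DCC without differentiation or loop series.

## 2 Preliminaries

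We fix notation, recall the bounds in question, and describe the earlier arguments.

### 2.1 Graphical model basics

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ nodes, and the label set is $\mathcal X=\{0,\dots,m-1\}$. For a vector $\theta$ of real node and edge parameters and a configuration $\mathbf y\in\mathcal X^V$, put

$$\theta(\mathbf y)=\sum_{s\in V}\theta_{s;y_s}+\sum_{(s,t)\in E}\theta_{st;y_sy_t},\qquad Z(\theta)=\sum_{\mathbf y}e^{\theta(\mathbf y)},\qquad A(\theta)=\log Z(\theta).$$

Edge tables may be read in either direction: $\theta_{ts;ji}=\theta_{st;ij}$.

For probability vectors $\mu,\nu$ with $\nu>0$, *Gibbs' inequality* states that

$$D(\mu\|\nu):=\sum_x\mu_x\log(\mu_x/\nu_x)\ge0,$$

with equality only if $\mu=\nu$. It follows from $\log x\le x-1$. Terms of probability zero are omitted from all such sums.

Sections 4 and 5 also use *Hölder's inequality*. For positive vectors $u,v$ and numbers $\alpha,\alpha'>0$,

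$$\alpha\log\sum_\ell u_\ell+\alpha'\log\sum_\ell v_\ell\ \ge\ (\alpha+\alpha')\log\sum_\ell\big(u_\ell^{\alpha}v_\ell^{\alpha'}\big)^{1/(\alpha+\alpha')},\tag{1}$$

with equality if $u=v$. In particular, $A$ is convex.

### 2.2 Piecewise (PW) bound

Node potentials can be removed by adding each to an incident edge. For a model without node potentials, define $\mathrm{PW}(\theta)=\sum_{(s,t)\in E}\log\sum_{i,j}e^{\theta_{st;ij}}$.

**Fact 1** (Sutton and McCallum 2005) *For such a model, $A(\theta)\le\mathrm{PW}(\theta)$.*

*Proof* Expand $\prod_{(s,t)}\sum_{i,j}e^{\theta_{st;ij}}$. Each $e^{\theta(\mathbf y)}$ is one of the resulting positive terms. No node is isolated, so different configurations select different terms. □

### 2.3 Tree-reweighted belief propagation (TRW-BP)

Fix a probability distribution $(\rho^T)$ on the spanning trees of $G$, and let $\rho_{st}=\sum_{T\ni(s,t)}\rho^T$. We assume throughout that every $\rho_{st}>0$, as is needed to state the algorithm and the theorem.

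The set $\mathrm{LOCAL}(G)$ consists of families $\tau$ of probability distributions $\tau_s$ on $\mathcal X$ and $\tau_{st}$ on $\mathcal X^2$ such that $\tau_{st}$ has marginals $\tau_s,\tau_t$. The TRW bound is

$$\mathrm{TRW}(\theta,\rho)=\max_{\tau\in\mathrm{LOCAL}(G)}F(\tau),\qquad F(\tau)=\langle\tau,\theta\rangle+\sum_sH(\tau_s)-\sum_{(s,t)\in E}\rho_{st}I(\tau_{st}),\tag{2}$$

where $H(\tau_s)=-\sum_i\tau_{s;i}\log\tau_{s;i}$ and $I(\tau_{st})=\sum_{i,j}\tau_{st;ij}\log\frac{\tau_{st;ij}}{\tau_{s;i}\tau_{t;j}}$. It is also defined as

$$\min\Big\{\sum_T\rho^TA(\eta^T):\ \sum_T\rho^T\eta^T=\theta\Big\},\tag{3}$$

where each parameter vector $\eta^T$ vanishes on edges outside $T$. We evaluate both expressions without assuming that they agree.

TRW-BP keeps a positive probability vector $M_{ts}$ on each directed edge. Let $Nb(t)$ be the set of neighbors of $t$, and write $R_{ts}(j)=M_{st}(j)^{-1}\prod_{v\in Nb(t)}M_{vt}(j)^{\rho_{vt}}$. The update and the reported pseudomarginals are

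$$\begin{aligned}
M^{\rm new}_{ts}(i)&\propto\sum_je^{\theta_{st;ij}/\rho_{st}+\theta_{t;j}}R_{ts}(j),\\
\tau_{s;i}&\propto e^{\theta_{s;i}}\prod_{v\in Nb(s)}M_{vs}(i)^{\rho_{vs}},\\
\tau_{st;ij}&\propto e^{\theta_{st;ij}/\rho_{st}+\theta_{s;i}+\theta_{t;j}}R_{st}(i)R_{ts}(j).
\end{aligned}\tag{4}$$

### 2.4 Earlier routes to the TRW optimum

DCC use three results of Wainwright et al. (2005): fixed points of (4) give stationary points of the Lagrangian of (2), the function $F$ is concave on $\mathrm{LOCAL}(G)$, and (2) equals (3). The closed form then requires evaluating $F$ at the fixed point.

Two other general approaches could be used instead. Meltzer et al. (2009, Lemmas 1 and 3) certify optimality by a reparameterization with consistent beliefs. Applying this to (2), with trees as regions, requires extending arbitrary pseudomarginals to distributions on trees and computing their entropies. Globerson and Jaakkola (2007) root the trees, express $F$ through conditional entropies, and derive a dual geometric program.

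The latter work is closest to our argument. We borrow its rooting of trees, and the left side of (8) below is, up to sign and a linear term, one of its conditional entropies. Heskes (2006) uses a related allocation between regions to prove convexity. For balanced potentials, each local term can be bounded on its own. We therefore need no dual program, stationarity condition, concavity theorem or tree entropy formula.

### 2.5 Special classes of potentials

Put $z_s=\sum_ie^{\theta_{s;i}}$ and $\pi_{s;i}=e^{\theta_{s;i}}/z_s$. We call $\theta$ *balanced* if each edge has a constant $c_{st}>0$ such that $k_{st;ij}=e^{\theta_{st;ij}/\rho_{st}}/c_{st}$ satisfies

$$\sum_jk_{st;ij}\,\pi_{t;j}=1\ \text{ for all }i,\qquad\sum_i\pi_{s;i}\,k_{st;ij}=1\ \text{ for all }j.\tag{5}$$

This is exactly condition (6) of DCC, with $c_{st}$ for their $\mathrm{const}_{st}$.

A model without node potentials is balanced if, in each edge table, all rows and columns are permutations of one list. This includes *associative* potentials, which depend only on whether the two labels agree.

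## 3 Direct analysis of TRW

Let $\theta$ be balanced. The claimed solution and value are

$$\tau^*_{s;i}=\pi_{s;i},\qquad\tau^*_{st;ij}=\pi_{s;i}\,k_{st;ij}\,\pi_{t;j},\qquad B=\sum_s\log z_s+\sum_{(s,t)\in E}\rho_{st}\log c_{st}.\tag{6}$$

Condition (5) says precisely that $\tau^*\in\mathrm{LOCAL}(G)$.

### 3.1 Convergence of TRW-BP

If all messages are uniform, each $R_{ts}$ is constant. Then (4) gives $M^{\rm new}_{ts}(i)\propto\sum_jk_{st;ij}\pi_{t;j}=1$, and the reported pseudomarginals are $\tau^*$.

**Fact 2** *For balanced potentials, TRW-BP started from uniform messages converges in one iteration and returns $\tau^*$.*

### 3.2 Closed-form TRW bound

Let $\tau\in\mathrm{LOCAL}(G)$. Define the *cost* of a node and the *gain* of an edge by

$$d_s=D(\tau_s\|\pi_s),\qquad g_{st}=\sum_{i,j}\tau_{st;ij}\log\frac{\tau_{s;i}\,k_{st;ij}\,\tau_{t;j}}{\tau_{st;ij}}.$$

Substituting $\theta_{s;i}=\log(z_s\pi_{s;i})$ and $\theta_{st;ij}=\rho_{st}\log(c_{st}k_{st;ij})$ into (2) gives

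$$F(\tau)=B+\sum_{(s,t)\in E}\rho_{st}\,g_{st}-\sum_sd_s.\tag{7}$$

All costs and gains vanish at $\tau^*$, so $F(\tau^*)=B$.

By (5), the table $\tau_{s;i}k_{st;ij}\pi_{t;j}$ sums to one. Gibbs' inequality, applied on the rows with $\tau_{s;i}>0$, therefore gives

$$d_t-g_{st}=\sum_{i,j}\tau_{st;ij}\log\frac{\tau_{st;ij}}{\tau_{s;i}\,k_{st;ij}\,\pi_{t;j}}\ \ge\ 0.\tag{8}$$

The same holds with $s$ and $t$ exchanged. Thus *an edge gains at most the cost of either endpoint*.

Fix any node $r$. In a spanning tree $T$, charge each edge to its endpoint farther from $r$. Every node other than $r$ is charged exactly once, so

$$\sum_{(s,t)\in E}\rho_{st}\,g_{st}=\sum_T\rho^T\sum_{(s,t)\in T}g_{st}\ \le\ \sum_{t\ne r}d_t.$$

By (7), $F(\tau)\le B-d_r\le B$. Hence $\tau^*$ is optimal.

For uniqueness, suppose $F(\tau)=B$. Then $d_r=0$, and so $\tau_r=\pi_r$, for every $r$. Now (8) reads $g_{st}=-D(\tau_{st}\|\tau^*_{st})$, and (7) forces $\tau=\tau^*$.

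**Fact 3** *For balanced potentials, $\tau^*$ is the unique maximizer of (2), and*

$$\mathrm{TRW}(\theta,\rho)=\sum_{s\in V}\log\sum_{i\in\mathcal X}e^{\theta_{s;i}}+\sum_{(s,t)\in E}\rho_{st}\log c_{st}.$$

### 3.3 The optimal decomposition over trees

Facts 2 and 3 are the theorem of DCC. For completeness, we also check that $B$ is the value of (3) and bounds $A(\theta)$. This is the familiar argument by agreement of tree marginals (Wainwright et al. 2005; Meltzer et al. 2009), which is especially short here.

Let $\theta^T$ have node parameters $\theta_s$, edge parameters $\theta_{st}/\rho_{st}$ on $T$, and zero on other edges. Then $\sum_T\rho^T\theta^T=\theta$ and $e^{\theta^T(\mathbf y)}=e^{B_T}P_T(\mathbf y)$, where

$$B_T=\sum_s\log z_s+\sum_{(s,t)\in T}\log c_{st},\qquad P_T(\mathbf y)=\prod_s\pi_{s;y_s}\prod_{(s,t)\in T}k_{st;y_sy_t}.$$

By (5), summing $P_T$ over the label of a leaf deletes the factors of that leaf and its edge. We can prune in this way down to any node or edge of $T$. Hence $P_T$ is a probability distribution with marginals $\tau^*$ on $T$.

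Every decomposition in (3) has the form $\eta^T=\theta^T+\delta^T$, where $\sum_T\rho^T\delta^T=0$ and $\delta^T$ vanishes on edges outside $T$. Jensen's inequality gives

$$A(\eta^T)=B_T+\log\sum_{\mathbf y}P_T(\mathbf y)e^{\delta^T(\mathbf y)}\ \ge\ B_T+\langle\tau^*,\delta^T\rangle.$$

Averaging over $T$ yields $\sum_T\rho^TA(\eta^T)\ge B$, with equality when all $\delta^T=0$. Finally, by the arithmetic–geometric mean inequality,

$$Z(\theta)=e^B\sum_{\mathbf y}\prod_TP_T(\mathbf y)^{\rho^T}\le e^B\sum_{\mathbf y}\sum_T\rho^TP_T(\mathbf y)=e^B.$$

**Fact 4** *For balanced potentials, the minimum in (3) equals $B$ and is attained at $(\theta^T)$. Moreover, $A(\theta)\le B$.*

## 4 Upper bounds for arbitrary pairwise models

Now let $\theta$ be arbitrary, with node potentials absorbed into edges. Fix $p\in(0,1)$ and put $q=1-p$. We use the decomposition of DCC, and obtain its optimum from the equality case of (1). Liu and Ihler (2011) develop a general framework of bounds based on Hölder's inequality.

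Call a vector $\beta$ without node potentials *cyclic* if $\beta_{st;i,i+\ell}=b_{st;\ell}$ is independent of $i$, with labels added modulo $m$. This is the indexing in equation (13) of DCC; the classes $i+j=\ell$ work equally well. Such a $\beta$ is balanced, with $z_s=m$ and $c_{st}=\frac1m\sum_\ell e^{b_{st;\ell}/\rho_{st}}$. Write $\theta=p\beta+q\gamma$ and set

$$a_{st;\ell}=\sum_ie^{\theta_{st;i,i+\ell}/q},\qquad u_{st;\ell}=e^{b_{st;\ell}/\rho_{st}},\qquad v_{st;\ell}=a_{st;\ell}\,e^{-pb_{st;\ell}/q}.$$

Convexity of $A$, Facts 1, 3 and 4, and $\sum_{(s,t)}\rho_{st}=n-1$ give

$$\begin{aligned}
A(\theta)&\le p\,\mathrm{TRW}(\beta,\rho)+q\,\mathrm{PW}(\gamma)\\
&=p\log m+\sum_{(s,t)\in E}\Big(p\rho_{st}\log\sum_\ell u_{st;\ell}+q\log\sum_\ell v_{st;\ell}\Big).
\end{aligned}$$

Put $w_{st}=q+p\rho_{st}$. Since $u_{st;\ell}^{p\rho_{st}}v_{st;\ell}^{q}=a_{st;\ell}^q$, inequality (1) shows that each edge term is at least $w_{st}\log\sum_\ell a_{st;\ell}^{q/w_{st}}$. The choice $b_{st;\ell}=(q\rho_{st}/w_{st})\log a_{st;\ell}$ makes $u=v$ and attains this value. We have recovered the TRWPW bound, which is Fact 4 of DCC.

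**Fact 5** *For every pairwise model with node potentials absorbed into edges, and every $p\in(0,1)$,*

$$A(\theta)\le p\log m+\sum_{(s,t)\in E}w_{st}\log\sum_\ell a_{st;\ell}^{\,q/w_{st}}.$$

*The right side is the minimum of $p\,\mathrm{TRW}(\beta,\rho)+q\,\mathrm{PW}(\gamma)$ over all decompositions $\theta=p\beta+q\gamma$ with $\beta$ cyclic.*

## 5 Closed-form lower bounds

In this section, all models are binary and associative, with no node potentials. An edge parameter is a pair $x=(x_+,x_-)$, giving its values on equal and unequal labels. It is *attractive* if $x_+\ge x_-$. Put $h(x)=(e^{x_+}+e^{x_-})/2$.

### 5.1 Attractive potentials

The classical high-temperature expansion (van der Waerden 1941) replaces the appeal to Sudderth et al. (2008). With labels $\sigma_s=\pm1$, an attractive edge contributes the factor

$$h(x)+\tfrac12(e^{x_+}-e^{x_-})\,\sigma_s\sigma_t,$$

whose coefficients are nonnegative. Expand the product over edges. Each monomial in the $\sigma_s$ sums to $0$ or $2^n$, so we may keep only the term that selects $h$ on every edge. This proves Fact 9 of DCC.

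**Fact 6** *An attractive associative binary model without node potentials satisfies $A(\theta)\ge n\log2+\sum_{(s,t)\in E}\log h(\theta_{st})$.*

### 5.2 Arbitrary associative potentials

Following DCC, write $\beta=p\theta+q\gamma$ with $\beta$ attractive and associative, where $p\in(0,1)$ and $q=1-p$. Put $\kappa_{st}=q\rho_{st}\in(0,1)$. Applying convexity, Fact 6 to $\beta$, and Fact 4 to $\gamma$ gives

$$pA(\theta)\ge A(\beta)-qA(\gamma)\ge pn\log2+\sum_{(s,t)\in E}\Big[\log h(\beta_{st})-\kappa_{st}\log h\Big(\frac{\beta_{st}-p\theta_{st}}{\kappa_{st}}\Big)\Big].$$

Choose $\beta_{st}=p\theta_{st}/(1-\kappa_{st})$ where $\theta_{st}$ is attractive, and $\beta_{st}=0$ elsewhere.

**Fact 7** *Let $\theta$ be a binary associative model without node potentials, and let $p\in(0,1)$. Put $\lambda_{st}=(1-q\rho_{st})/p$ on attractive edges and $\lambda_{st}=-q\rho_{st}/p$ on the others. Then*

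$$A(\theta)\ge n\log2+\sum_{(s,t)\in E}\lambda_{st}\log h(\theta_{st}/\lambda_{st}).$$

Collecting the factors of $2$ gives the BPTRW bound, equation (18) of DCC, with leading constant $\frac1p(n-|E|-q)\log2$. Their printed constant is $\frac1p(n-|E|-p)\log2$. For $p\ge1/2$, Fact 7 implies the printed bound. For $p<1/2$, the correction is necessary: at $\theta=0$, Fact 7 is an equality, and the printed expression exceeds $A(0)$ by $\frac{1-2p}{p}\log2$.

## 6 Conclusion

The closed form of the TRW bound for balanced potentials follows from one local inequality and one property of trees. An edge gains no more than either endpoint costs, and the edges of a rooted tree correspond to its non-root nodes. These two observations identify the optimum and prove it unique, without the general optimization theory of TRW. The other closed-form bounds of DCC then need only Hölder's inequality and the expansion of a product.
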